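# SMOOTHNESS-PRESERVING WAVELET DE-NOISING WITHOUT THE LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet Shrinkage with the universal threshold is *noise-free*: with high probability, its output is at least as smooth as the signal in every Besov and Triebel–Lizorkin norm. It achieves this by discarding weak coefficients, and it loses a logarithmic factor in risk. Methods that use the weak coefficients reach the minimax risk but come without this guarantee. We show that the two aims are compatible, for an orthonormal basis, squared loss and Gaussian noise of known variance $\sigma^2$.

Our tool is a randomized differential inclusion that corrects an arbitrary pilot estimator. Given $K$ closed convex sets that are stable under coordinatewise shrinkage, the corrected estimate lies, with probability at least $1-\alpha$, in all those that contain the signal. On any star-shaped class, this requirement raises the root minimax risk by at most $\sigma\sqrt{2K\log(K/\alpha)}$. In the worst case the bound is sharp as $\alpha\to0$, including the constant.

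The classical logarithm comes from imposing one constraint per coefficient. Up to a factor $1+o(1)$, the Besov and Triebel–Lizorkin sequence norms with $1\le p,q\le\infty$ need only polylogarithmically many constraints. We thus obtain one estimator that is asymptotically exactly minimax over all Besov balls with $s>(1/p-1/2)_+$ and that, with probability tending to one, exceeds the signal in none of these norms by more than a factor $1+o(1)$. Convexity is needed: a single $\ell_p$ ball with $p<1$ can add risk proportional to the dimension.

## 1 INTRODUCTION

Wavelet Shrinkage (Donoho & Johnstone, 1994) transforms noisy data to the wavelet domain and pulls each coefficient toward zero. Donoho (1995) proved two properties of soft thresholding at level $\sigma\sqrt{2\log n}$. First, the reconstruction is noise-free: with high probability it is at least as smooth as the signal, simultaneously in a whole scale of smoothness norms. Roughness seen in the output can therefore be attributed to the signal. Second, its risk is within a logarithmic factor of the minimax risk.

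The logarithmic factor is the cost of erasing the *weak signal*, that is, the coefficients comparable to the noise level. Anonymous (n.d.) argues that such coefficients carry image texture and tonic neural activity, and describes a dilemma: large thresholds lose them, while small thresholds admit noise. The *Splitted Wavelet Differential Inclusion* (SWDI) of that paper responds with two outputs. The sparse one excludes the noise and the dense one retains the weak signal. The dense output retains noise as well: when the signal is zero, it is almost surely nonzero at every scale.

This leaves the question of whether a single output can use the weak signal fully and still be noise-free. Donoho's proof suggests that it cannot. It rests on the inequalities $|\hat\theta_i|\le|\theta_i|$ for all $i$, and these do force a logarithmic loss.

We show that the answer is nevertheless yes. The cost of a noise-free guarantee is controlled by the number of convex constraints it imposes, and smoothness norms impose far fewer than $n$. Our method starts from any pilot estimate, projects it onto all the constraints, and releases each constraint once the data have refuted it. The excess loss at any moment is at most twice the rate at which evidence accumulates. Each constraint can absorb only a fixed amount of evidence, so the total excess loss is bounded.

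Our contributions, all for Gaussian noise of known variance and squared loss, are as follows.

- We bound the cost of making an arbitrary estimator noise-free with respect to $K$ solid convex sets (Thm. 4.2). The resulting minimax bound on star-shaped classes is sharp in the worst case as $\alpha\to0$ (Thm. 4.6).
- We construct one randomized estimator with Donoho's smoothness property for $1\le p,q\le\infty$ and with the exact asymptotic minimax risk on all Besov balls with $s>(1/p-1/2)_+$ (Thm. 5.3). The smoothness property holds for every signal, and also locally, on dyadic intervals that are not too short.
- We give a basis-free version for total variation and the Lipschitz constant (Prop. 5.4). We also show that the general bound fails for sparsity constraints and for arbitrary convex sets (Prop. 4.7).

## 2 RELATED WORK

**Smoothness Guarantees.** The simultaneous guarantee is due to Donoho (1995); see also Donoho et al. (1995). Haltmeier & Munk (2014) extend it to frames, again with thresholds of order $\sqrt{\log n}$. Multiscale variational estimators (Davies & Kovac, 2001; Grasmair et al., 2018) minimize one chosen measure of complexity over a confidence region, and their risk bounds contain logarithmic factors.

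**Removing the Logarithm.** SureShrink (Donoho & Johnstone, 1995), block thresholding (Cai, 1999) and empirical Bayes thresholding (Johnstone & Silverman, 2005) attain the minimax rate on various ranges of Besov balls. Zhang (2005) attains the exact minimax constant on the whole scale. These results do not provide Donoho's simultaneous comparison of norms. We use Zhang's theorem as a black box.

**Ideas Used Here.** The picture of a dual variable that grows until it releases a constraint comes from inverse scale space (Osher et al., 2016) and its wavelet form in Anonymous (n.d.). Splitting a Gaussian observation by added noise appears in Nemirovski (2000) and Leiner et al. (2025). Our dual variables are logarithms of test supermartingales, as in Wasserman et al. (2020) and Ramdas et al. (2023). Averaging a sequential estimator to turn a bound on information into a bound on risk follows Yang & Barron (1999). Correcting a given predictor against a family of tests is also the theme of multicalibration (Hébert-Johnson et al., 2018). Prop. 5.2 uses the proximal map of SLOPE (Bogdan et al., 2015).

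**What Is Added.** We bet against each constraint with its own Lagrange multiplier in a common projection. This gives a cost linear in the number of constraints, with the optimal constant, for every pilot. We are not aware of an earlier result combining Donoho's guarantee with exact minimaxity.

## 3 PRELIMINARY

**Problem Setup.** After an orthonormal transform we observe
$$\omega=\theta+\sigma z,\qquad z\sim\mathcal N(0,I_n),$$
with $\sigma$ known. Estimators may be randomized. We write $\|\cdot\|$ for the Euclidean norm and
$$R(\sigma,\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2 .$$
A class $\Theta$ is *star-shaped* if $t\Theta\subset\Theta$ for $0\le t\le1$. For such a class and $c\ge1$,
$$R(c\sigma,\Theta)=c^2R(\sigma,\Theta/c)\le c^2R(\sigma,\Theta).\tag{1}$$

**Definition 3.1.** Let $\mathcal C$ be a family of subsets of $\mathbb R^n$. An estimator is *noise-free for $\mathcal C$ at level $\alpha$* if, for every $\theta\in\mathbb R^n$,
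$$\mathbb P_\theta\big(\hat\theta\in C\text{ for all }C\in\mathcal C\text{ with }\theta\in C\big)\ge1-\alpha .$$
We write $R_{\mathcal C,\alpha}(\sigma,\Theta)$ for the minimax risk among these estimators.

If $\mathcal C$ consists of all sublevel sets of some norms, the event says that $\hat\theta$ is no larger than $\theta$ in any of them. A nonempty set $C$ is *solid* if $v\in C$ and $|w_i|\le|v_i|$ for all $i$ imply $w\in C$.

**Wavelet Shrinkage via Soft-Thresholding.** The classical guarantee takes the following form.

**Proposition 3.2** (Donoho, 1995). *Soft thresholding at $\sigma\sqrt{2\log(2n/\alpha)}$ is noise-free at level $\alpha$ for the family of all solid sets.*

Indeed, when no noise coordinate exceeds the threshold, $|\hat\theta_i|\le|\theta_i|$ for all $i$.

**Splitting the Observation.** Fix $0<\eta<1$ and draw an independent $z'\sim\mathcal N(0,I_n)$. Set
$$\omega^{(1)}=\omega+\sigma\sqrt{\tfrac{\eta}{1-\eta}}\,z',\qquad \omega^{(2)}=\omega-\sigma\sqrt{\tfrac{1-\eta}{\eta}}\,z'.\tag{2}$$
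These are independent Gaussian vectors with mean $\theta$ and coordinate variances
$$\sigma_1^2=\sigma^2/(1-\eta),\qquad \tau^2=\sigma^2/\eta .$$
A *pilot* is any estimate $u$ computed from $\omega^{(1)}$, possibly with other randomness independent of $\omega^{(2)}$. For small $\eta$, the pilot sees almost the original noise level.

## 4 NOISE-FREE DIFFERENTIAL INCLUSION

We define the correction and bound its risk in Sec. 4.1. Sec. 4.2 shows that the bound is sharp and that its assumptions are needed.

### 4.1 DIFFERENTIAL INCLUSION FOR AN ARBITRARY PILOT

Let $\mathcal C=\{C_1,\dots,C_K\}$ be closed convex sets containing the origin. The normal cone of $C$ at $v\in C$ is
$$\partial\iota_C(v)=\{\xi:\langle\xi,w-v\rangle\le0\text{ for all }w\in C\}.$$
Call $\mathcal C$ *acute* if the following holds for every $u$ and every $A\subset\{1,\dots,K\}$. With $v$ the projection of $u$ onto $\bigcap_{k\in A}C_k$, there are multipliers such that
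$$u-v=\sum_{k\in A}\xi_k,\qquad \xi_k\in\partial\iota_{C_k}(v),\qquad \sum_{k\in A}\|\xi_k\|^2\le\|u-v\|^2 .\tag{3}$$
For empty $A$ we take $v=u$. We always use the multipliers that minimize $\sum_k\|\xi_k\|^2$.

**Proposition 4.1.** *Every finite family of solid closed convex sets is acute, and the projections satisfy $|v_i|\le|u_i|$ for all $i$.*

Put $T=\tau^{-2}$. Let $B$ be an independent standard Brownian bridge in $\mathbb R^n$ on $[0,T]$, and set $X(t)=t\omega^{(2)}+B(t)$. A comparison of covariances shows that $X(t)=t\theta+W(t)$, where $W$ is a standard Brownian motion independent of $u$.

With $a=\log(K/\alpha)$ and $\rho(0)=0$, consider
$$d\rho_k(t)=\langle\xi_k(t),\,dX(t)-v(t)\,dt\rangle-\tfrac12\|\xi_k(t)\|^2dt,\tag{4a}$$
$$u-v(t)=\sum_{k\in A(t)}\xi_k(t),\qquad \xi_k(t)\in\partial\iota_{C_k}(v(t))\ \text{ for }k\in A(t),\tag{4b}$$
$$A(t)=\{k:\rho_k(t)<a\},\qquad \xi_k(t)=0\ \text{ for }k\notin A(t).\tag{4c}$$
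Thus $v(t)$ is the projection of the pilot onto the constraints still in force. Constraint $k$ is released for good when $\rho_k$ reaches $a$. The path $v(t)$ is piecewise constant with at most $K$ jumps. Our estimator is its average,
$$\bar v=\frac1T\int_0^Tv(t)\,dt .$$

**Theorem 4.2.** *Let $\mathcal C$ be an acute family of $K$ sets and let $0<\alpha<1$. For every pilot $u$, the following hold.*

1. ***Noise-Free Reconstruction.*** *$\bar v$ is noise-free for $\mathcal C$ at level $\alpha$.*
2. ***Whole Signal Recovery.*** *For every $\theta$, with $K(\theta)=\#\{k:\theta\notin C_k\}$,*
$$\mathbb E\|\bar v-\theta\|^2\le\mathbb E\|u-\theta\|^2+\frac{2\sigma^2}{\eta}\,K(\theta)\log\frac K\alpha .\tag{5}$$
3. ***Shrinkage.*** *If the sets are solid, then $|\bar v_i|\le|u_i|$ for all $i$.*

*Remark 4.3.* Take $C_k=\{v:v_k=0\}$. Then $v_k(t)$ stays at zero until $\rho_k$ reaches $a$, and then jumps to the unshrunk value $u_k$. This is the behavior of the Wavelet Differential Inclusion of Anonymous (n.d.). The added risk in Eq. 5 is then of order $\log(n/\alpha)$ per nonzero coefficient. Eq. 4 extends the mechanism from single coefficients to overlapping convex constraints.

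The added term does not depend on the dimension or on the pilot. Optimizing $\eta$ gives a comparison of minimax risks.

**Corollary 4.4.** *For every acute family of $K$ sets and every star-shaped $\Theta$,*
$$\sqrt{R_{\mathcal C,\alpha}(\sigma,\Theta)}\le\sqrt{R(\sigma,\Theta)}+\sigma\sqrt{2K\log(K/\alpha)} .\tag{6}$$

*Remark 4.5.* For a finite family, randomization can be removed at a small cost. For any $0<\beta<1$, there is a deterministic estimator that is noise-free at level $K\alpha/\beta$ and whose risk is at most $(1-\beta)^{-1}$ times that of $\bar v$. See Appx. B.

### 4.2 SHARPNESS OF THE BOUND

**Theorem 4.6.** *Let $n=K$ and $C_k=\{v:v_k=0\}$. As $\alpha\to0$, uniformly in $K$,*
$$R_{\mathcal C,\alpha}(\sigma,\mathbb R^K)=(2+o(1))\,\sigma^2K\log(K/\alpha).$$

Since $R(\sigma,\mathbb R^K)=K\sigma^2$, the last term of Eq. 6 cannot be reduced by any constant factor. The theorem also shows where the classical logarithm comes from. Coordinatewise shrinkage imposes at least these $n$ constraints.

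**Proposition 4.7.** *Neither convexity nor acuteness can be dropped from Thm. 4.2.*

1. ***Sparsity.*** *Let $0<p<1$ and $\sigma=1$. There are $\pi,c>0$ with the following property for all large $n$. Under the i.i.d. Bernoulli$(\pi)$ prior, every estimator that is noise-free at level $1/2$ for the single solid set $\{v:\sum_i|v_i|^p\le2\pi n\}$ has Bayes risk at least $cn$ above the optimal Bayes risk.*
2. ***General Convex Sets.*** *For every $M>0$ there are two lines through the origin of $\mathbb R^2$ for which $R_{\mathcal C,1/4}(\sigma,\mathbb R^2)\ge M^2/4$.*

In item 1, an inequality like Eq. 5 with $\eta=n^{-1/2}$ would give excess risk $o(n)$, because the scalar Bayes risk is continuous in the noise level. So an estimate that uses the weak signal optimally cannot in general be as sparse as the signal. This supports the use of a separate dense parameter in SWDI. The next section shows that a dense estimate can still be as smooth as the signal.

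## 5 APPLICATION TO WAVELET DE-NOISING

**Smoothness Norms.** Let $n=2^J$ with $J\ge2$. Index the coefficients by $(j,k)$, where $-1\le j<J$ and $0\le k<2^{j_+}$, with $j_+=\max(j,0)$. Level $-1$ holds the scaling coefficient. Put $I_{jk}=2^{-j_+}[k,k+1)$.

For a dyadic interval $I\subset[0,1)$, define
$$h_j(x)=\sum_{k:\,I_{jk}\subset I}2^{j_+(s+1/2)}|v_{jk}|\,\mathbf 1_{I_{jk}}(x),$$
$$\|v\|_{b^s_{p,q}(I)}=\big\|(\|h_j\|_{L^p})_j\big\|_{\ell_q},\qquad \|v\|_{f^s_{p,q}(I)}=\big\|\,\|(h_j)_j\|_{\ell_q}\big\|_{L^p}.$$
For $I=[0,1)$ these are the usual Besov and Triebel–Lizorkin sequence norms. For $0\le j_1<J$, let $\mathcal S(J,j_1)$ be the family of all these seminorms with
$$0\le s\le J,\qquad 1\le p,q\le\infty,\qquad |I|\ge2^{-j_1}.$$
Below, $C$ denotes an absolute constant.

**Theorem 5.1.** *Let $\eta=1/J$. Every pilot $u$ can be corrected to an estimator $\hat\theta$ such that, for every $\theta\in\mathbb R^n$,*
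$$\mathbb P_\theta\Big(N(\hat\theta)\le(1+1/J)\,N(\theta)\ \text{ for all }N\in\mathcal S(J,j_1)\Big)\ge1-2/n,$$
$$\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\big(\mathbb E\|u-\theta\|^2\big)^{1/2}+C\,2^{j_1/2}J^6\sigma .$$

In particular, on this event $\hat\theta$ has no nonzero coefficient inside any admissible interval in which $\theta$ has none. The pilot may be the dense parameter of SWDI or any other de-noiser.

For the global Besov norms the factor $1+1/J$ can be removed. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Proposition 5.2.** *For any $\eta,\alpha\in(0,1)$, every pilot $u$ can be corrected in $O(n\log n)$ operations to an estimator $\hat\theta$ with $|\hat\theta_i|\le|u_i|$ for all $i$ and with the following properties for every $\theta$.*

*With probability at least $1-\alpha$, $N(\hat\theta_{j\cdot})\le N(\theta_{j\cdot})$ for every level $j$ and every symmetric norm $N$. Moreover,*
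$$\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E\|u-\theta\|^2+C\,\frac{\sigma^2}{\eta}\,J^2\log\frac J\alpha .$$

**Exact Minimaxity.** Now consider the white noise model in an orthonormal wavelet basis,
$$\omega_{jk}=\theta_{jk}+\varepsilon z_{jk},\qquad j\ge-1,$$
with $\varepsilon\to0$. Norms of $\theta$ now include all levels. Take $J=\lceil\log^2(1/\varepsilon)\rceil$ and any $j_1=o(\log(1/\varepsilon))$. A *Besov ball* is a set $\{\theta:\|\theta\|_{b^s_{p,q}([0,1))}\le L\}$ with $0<p,q\le\infty$, $s>(1/p-1/2)_+$ and $0<L<\infty$.

**Theorem 5.3.** *There is a randomized estimator $\hat\theta$, depending only on the data, $\varepsilon$ and $j_1$, with both of the following properties.*

1. ***Smoothness.*** *For every $\theta\in\ell_2$, with probability at least $1-3\cdot2^{-J}$,*
$$N(\hat\theta)\le(1+1/J)\,N(\theta)\quad\text{for all }N\in\mathcal S(J,j_1).$$
*For the global Besov norms in this family, the inequality holds with constant $1$.*
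2. ***Exact Adaptive Minimaxity.*** *For every Besov ball $\Theta$,*
$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2=(1+o(1))\,R(\varepsilon,\Theta).$$

*More generally, let $\Theta$ be a star-shaped subset of a Besov ball and allow any $j_1<J$ with $2^{j_1}J^{12}\varepsilon^2=o(R(\varepsilon,\Theta))$. Then every asymptotically minimax estimator for $\Theta$ can be corrected so that it satisfies item 1 and remains asymptotically minimax.*

Suppose the basis is periodic and sufficiently regular for a given $s>0$. Then the global sequence norms are equivalent to those of $B^s_{p,q}$ and, for $p<\infty$, of $F^s_{p,q}$ (Meyer, 1992; Frazier et al., 1991). Item 1 therefore gives
$$\|\hat f\|_{\mathcal F}\le C_{\mathcal F}\|f\|_{\mathcal F}$$
simultaneously for these spaces, which include the Hölder spaces of non-integer order and the $L^p$-Sobolev spaces with $1<p<\infty$. This is Donoho's guarantee. Item 2 replaces his logarithmic factor by $1+o(1)$.

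The last assertion of the theorem applies to ordinary Hölder and Sobolev balls. On a Besov ball, where $R(\varepsilon,\Theta)/\varepsilon^2\asymp\varepsilon^{-2/(2s+1)}$, it permits intervals that are only polylogarithmically longer than the optimal bandwidth $\varepsilon^{2/(2s+1)}$.

**Total Variation and Lipschitz Constant.** For first derivatives we can avoid the constants of norm equivalence. Let $\theta\in\mathbb R^n$ now hold the samples themselves, with $n=2^J$, and let $(D\theta)_i=\theta_{i+1}-\theta_i$ cyclically.

**Proposition 5.4.** *Let $\eta=1/J$. Every pilot $u$ can be corrected to an estimator $\hat\theta$ such that, for every $\theta$,*
$$\mathbb P_\theta\big(\|D\hat\theta\|_p\le(1+1/J)\|D\theta\|_p\ \text{ for all }1\le p\le\infty\big)\ge1-2/n,$$
$$\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\big(\mathbb E\|u-\theta\|^2\big)^{1/2}+CJ^3\sigma .$$

## 6 CONCLUSION

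In Gaussian wavelet de-noising, a noise-free reconstruction need not discard the weak signal. Any estimator can be made to respect $K$ solid convex constraints, at a cost in root minimax risk of at most $\sigma\sqrt{2K\log(K/\alpha)}$ on star-shaped classes. For the classical smoothness scales this cost is negligible, so Donoho's smoothness property and exact adaptive minimaxity hold together.

**Limitations and Future Work.** The noise must be Gaussian with known variance, and the transform orthonormal. The powers of $J$ are not optimized and are too large to be informative at ordinary sample sizes. Prop. 5.2 is the simplest version to implement, and we report no experiments. Prop. 5.4 uses a different estimator from Thm. 5.3. We do not know whether one estimator can control the norms $\|f^{(m)}\|_p$ of all orders with constant $1+o(1)$ at negligible cost.

## REFERENCES

D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

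Anonymous. Splitted Wavelet Differential Inclusion. Manuscript under double-blind review, n.d.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9, 2015.

T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*, 27, 1999.

P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 2001.

D. L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41, 1995.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*, 90, 1995.

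D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society B*, 57, 1995.

M. Frazier, B. Jawerth and G. Weiss. *Littlewood–Paley Theory and the Study of Function Spaces*. AMS, 1991.

M. Grasmair, H. Li and A. Munk. Variational multiscale nonparametric regression: smooth functions. *Annales de l'IHP, Probabilités et Statistiques*, 54, 2018.

M. Haltmeier and A. Munk. Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. *Applied and Computational Harmonic Analysis*, 36, 2014.

U. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

I. M. Johnstone and B. W. Silverman. Empirical Bayes selection of wavelet thresholds. *Annals of Statistics*, 33, 2005.

J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120, 2025.

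Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738, Springer, 2000.

S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*, 41, 2016.

A. Ramdas, P. Grünwald, V. Vovk and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38, 2023.

T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS*, 117, 2020.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

C.-H. Zhang. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Annals of Statistics*, 33, 2005.

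## APPENDIX

## A SUPPORTING LEMMAS

**Lemma A.1** (Rockafellar, 1970, Cor. 23.8.1). *If the relative interiors of finitely many convex sets in $\mathbb R^n$ have a common point, then the normal cone of their intersection is the sum of their normal cones.*

**Lemma A.2** (Ville's inequality). *A nonnegative continuous supermartingale started at $1$ reaches $e^a$ with probability at most $e^{-a}$.*

**Lemma A.3.** *Let $\Pi$ be the projection onto $\mathcal M=\{x\in\mathbb R^d:x_1\ge\dots\ge x_d\ge0\}$. Let $S_k(v)$ be the sum of the $k$ largest values among the $|v_i|$.*

1. *The partial sums of $\Pi x$ form the least nondecreasing concave majorant of the partial sums of $x$, and $\Pi x$ is computable in $O(d)$ operations (Robertson et al., 1988).*
2. *For $z\sim\mathcal N(0,I_d)$, $\mathbb E\|\Pi z\|^2\le\sum_{k\le d}1/k$ (Amelunxen et al., 2014).*
3. *For $u,w\in\mathcal M$, the projection of $u$ onto $\{v:S_k(v)\le S_k(w)\text{ for all }k\}$ is $u-\Pi(u-w)$ (Bogdan et al., 2015, Sec. 2, with Moreau's identity).*
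4. *If $S_k(v)\le S_k(w)$ for all $k$, then $N(v)\le N(w)$ for every symmetric norm $N$ (Bhatia, 1997, Ch. IV).*

**Lemma A.4** (Zhang, 2005, Thm. 3.4 and Eq. 3.10). *In the white noise model there is an estimator, depending only on the data and $\varepsilon$, whose maximum risk over each Besov ball $\Theta$ is $(1+o(1))R(\varepsilon,\Theta)$. For a ball of smoothness $s$, $R(\varepsilon,\Theta)\asymp\varepsilon^{4s/(2s+1)}$.*

**Lemma A.5** (Clipping). *Let $b=\sigma_1\sqrt{2\log(2n^2)}$. Let $u'$ be the projection of $u$ onto the box $\{v:\|v-\omega^{(1)}\|_\infty\le b\}$. Then*
$$\mathbb P(\|u'-\theta\|_\infty>2b)\le1/n,\qquad \mathbb E\|u'-\theta\|^2\le\mathbb E\|u-\theta\|^2+\sigma_1^2 .$$

*Proof.* By a union bound, $\theta$ lies in the box with probability at least $1-1/n$. This gives the first claim.

In each coordinate, either clipping does not increase the error, or $u'_i$ is the endpoint of the interval nearest to $\theta_i$ and $\theta_i$ lies outside the interval. Hence
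$$(u_i'-\theta_i)^2\le(u_i-\theta_i)^2+(|\omega^{(1)}_i-\theta_i|-b)_+^2 .$$
For a standard normal $Z$ with density $\varphi$ and $t\ge0$,
$$\mathbb E(|Z|-t)_+^2=2\int_0^\infty x^2\varphi(x+t)\,dx\le e^{-t^2/2}.$$
Summing over $i$ with $t=b/\sigma_1$ gives the second claim. □

## B PROOF OF SECTION 4.1

**Proof of Proposition 4.1.** A solid convex set is centrally symmetric, so the origin lies in its relative interior. By Lemma A.1, $u-v=\sum_{k\in A}\xi_k$ with $\xi_k\in\partial\iota_{C_k}(v)$. Fix a coordinate $i$.

Suppose $v_i\ne0$. Then $v-v_ie_i\in C_k$, so $\xi_{k,i}v_i\ge0$ for every $k$. The numbers $\xi_{k,i}$ therefore have a common sign. Also $(u_i-v_i)v_i\ge0$, which gives $|v_i|\le|u_i|$.

Suppose $v_i=0$. Reflection of coordinate $i$ fixes both $v$ and $C_k$, so it preserves $\partial\iota_{C_k}(v)$. By convexity, we may multiply $\xi_{k,i}$ by any number in $[-1,1]$ without leaving this cone. Replace $\xi_{k,i}$ by
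$$(u_i-v_i)\,\frac{|\xi_{k,i}|}{\sum_l|\xi_{l,i}|},$$
or by zero if the denominator vanishes. This is allowed because $|u_i-v_i|\le\sum_l|\xi_{l,i}|$. It preserves the sum over $k$ and makes the signs agree.

After treating all coordinates, $\langle\xi_k,\xi_l\rangle\ge0$ for all $k,l$. Hence $\sum_k\|\xi_k\|^2\le\|\sum_k\xi_k\|^2$. □

**Proof of Theorem 4.2.** *Construction.* For fixed $u$ and $A$, the admissible multipliers form a nonempty closed convex set. Its element of least norm is unique and satisfies Eq. 3. It is a Borel function of $u$, since the set of admissible multipliers has a closed graph.

Condition on $u$ from now on. Start with $A=\{1,\dots,K\}$. Run Eq. 4a with constant $v$ and $\xi_k$ until some $\rho_k$ reaches $a$. Remove those indices, recompute $v$ and the $\xi_k$, and continue. This defines an adapted solution in at most $K+1$ stages.

Each $\rho_k$ is continuous and satisfies $\rho_k\le a$. The integrands take finitely many values, so they are bounded and the stochastic integrals below are martingales. Substituting $dX=\theta\,dt+dW$ gives
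$$\rho_k(t)=\int_0^t\langle\xi_k,dW\rangle-\frac12\int_0^t\|\xi_k\|^2ds+\int_0^t\langle\xi_k,\theta-v\rangle\,ds .\tag{7}$$

*Item 1.* If $\theta\in C_k$, the last integrand in Eq. 7 is nonpositive by the definition of the normal cone. So $e^{\rho_k}$ is bounded by the exponential martingale of $\int\langle\xi_k,dW\rangle$. By Lemma A.2, constraint $k$ is released with probability at most $e^{-a}=\alpha/K$.

Thus, with probability at least $1-\alpha$, no set containing $\theta$ is released. On this event $v(t)$ belongs to all these sets for every $t\le T$. By convexity, so does $\bar v$.

*Item 2.* If $\theta\in C_k$, Eq. 7 gives $\mathbb E\rho_k(T)\le0$. Otherwise we use $\rho_k(T)\le a$. Therefore
$$\sum_k\mathbb E\rho_k(T)\le K(\theta)\,a .$$
On the other hand, summing Eq. 7 over $k$ and using Eq. 3,
$$\sum_k\mathbb E\rho_k(T)\ge\mathbb E\int_0^T\Big(\langle u-v,\theta-v\rangle-\tfrac12\|u-v\|^2\Big)dt=\frac12\,\mathbb E\int_0^T\Big(\|v-\theta\|^2-\|u-\theta\|^2\Big)dt .$$
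By Jensen's inequality,
$$\mathbb E\|\bar v-\theta\|^2\le\frac1T\,\mathbb E\int_0^T\|v-\theta\|^2dt\le\|u-\theta\|^2+\frac{2K(\theta)a}{T}.$$
Since $1/T=\sigma^2/\eta$, averaging over $u$ proves Eq. 5.

*Item 3.* By Prop. 4.1, $|v_i(t)|\le|u_i|$ for all $t$. The average satisfies the same bound. □

**Proof of Corollary 4.4.** Write $R=R(\sigma,\Theta)$ and $P=2\sigma^2K\log(K/\alpha)$. Use pilots whose maximum risk approaches $R(\sigma_1,\Theta)$. Eq. 1 and Eq. 5 give
$$R_{\mathcal C,\alpha}(\sigma,\Theta)\le\frac R{1-\eta}+\frac P\eta .$$
The infimum over $0<\eta<1$ is $(\sqrt R+\sqrt P)^2$. □

**Proof of Remark 4.5.** Let the pilot be a possibly randomized function of $\omega^{(1)}$ with finite risk. The law of $\bar v$ given $\omega$ does not depend on $\theta$. Put
$$p_k=\mathbb P(\bar v\notin C_k\mid\omega),\qquad E=\{\bar v\in C_k\text{ for all }k\text{ with }p_k\le\beta/K\}.$$
Then $\mathbb P(E\mid\omega)\ge1-\beta$. Define $\tilde\theta=\mathbb E[\bar v\mid\omega,E]$. Jensen's inequality gives the bound on its risk.

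By convexity, $\tilde\theta\in C_k$ whenever $p_k\le\beta/K$. So if $\tilde\theta$ misses a set containing $\theta$, the conditional probability that $\bar v$ misses such a set exceeds $\beta/K$. By Markov's inequality, this happens with probability at most $K\alpha/\beta$. □

## C PROOF OF SECTION 4.2

**Proof of Theorem 4.6.** Take $\sigma=1$. Note that $a=\log(K/\alpha)\to\infty$ uniformly in $K$. The upper bound follows from Cor. 4.4, since $R(1,\mathbb R^K)=K$.

For the lower bound, fix $0<\delta<1$ and put $\mu=\sqrt{2(1-\delta)a}$. Let the $\theta_i$ be independent, equal to $0$ with probability $\delta$ and to $\mu$ otherwise. Call $i$ *typical* if $\omega_i\le\mu+\sqrt\mu$. For such an index, the posterior odds of $\theta_i=0$ are
$$\frac{\delta}{1-\delta}\,e^{\mu^2/2-\mu\omega_i}\ge\delta\,e^{-\mu^2/2-\mu^{3/2}} .$$
For large $a$, the posterior probability of $\theta_i=0$ is therefore at least $p_0=e^{-(1-\delta/2)a}$.

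Let $\hat\theta$ be noise-free, and let $G$ count the typical indices with $\hat\theta_i\ne0$. Given $\omega$ and the estimator's randomization, the $\theta_i$ are independent. The conditional probability that some $i$ has $\theta_i=0$ and $\hat\theta_i\ne0$ is thus at least
$$1-e^{-Gp_0}\ge\frac GK\big(1-e^{-Kp_0}\big)\ge\frac G{2K}\min(1,Kp_0),$$
where the first step uses concavity. The expectation of this probability is at most $\alpha$. Since $Kp_0=\alpha e^{\delta a/2}$,
$$\mathbb EG/K\le2\max(\alpha,e^{-\delta a/2})\to0 .$$

Every typical index with $\theta_i=\mu$ that is not counted by $G$ contributes $\mu^2$ to the loss. With $\Phi$ the standard normal distribution function, the Bayes risk is at least
$$\mu^2\big(K(1-\delta)\Phi(\sqrt\mu)-\mathbb EG\big)=\big(2(1-\delta)^2-o(1)\big)Ka .$$
Let $\delta\to0$. □

**Proof of Proposition 4.7.** *Item 1.* Choose $\pi\in(0,1)$ with $4\pi^{1-p}\le0.1$, and let $C_n$ be the set in the statement. Every $v\in C_n$ has at most $2\pi n(2/\pi)^p\le0.1n$ coordinates with $|v_i|\ge\pi/2$.

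The posterior mean $m$ satisfies $m_i\ge\pi$ whenever $\omega_i\ge1/2$. This event has probability at least $\Phi(-1/2)>0.3$. So, with probability tending to one, $\theta\in C_n$ and at least $0.3n$ coordinates have $m_i\ge\pi$.

A noise-free estimator therefore satisfies, with probability at least $1/2-o(1)$,
$$\|\hat\theta-m\|^2\ge0.2n\,(\pi/2)^2 .$$
Its excess Bayes risk equals $\mathbb E\|\hat\theta-m\|^2$, which is at least $\pi^2n/50$ for large $n$.

*Item 2.* Let $\gamma=\sigma/(2M)$, $C_1=\{v_1=0\}$ and $C_2=\{v_1+\gamma v_2=0\}$. Take $\theta=(0,M)\in C_1$ and $\theta'=(-\gamma M,M)\in C_2$. Their laws are within $1/4$ in total variation.

Under $\theta$, a noise-free estimator lies in $C_1$ with probability at least $3/4$ and in $C_2$ with probability at least $1/2$. It therefore equals $0$ with probability at least $1/4$, and its risk at $\theta$ is at least $M^2/4$. □

## D PROOF OF SECTION 5

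**Proof of Theorem 5.1.** Put $\kappa=1/(6J)$.

*Step 1: a finite set of norms.* The functions $h_j$ are constant on each of $2^J$ equal cells, and there are $J+1\le2^J$ levels. By Hölder's inequality, changing one of $s$, $1/p$, $1/q$ by $\Delta$ changes the seminorm by a factor between $2^{-J\Delta}$ and $2^{J\Delta}$.

Take a grid of spacing $\kappa/(3J)$ in each of these parameters. This gives a subfamily $\mathcal S'$ of $O(2^{j_1}J^7)$ seminorms such that each $N\in\mathcal S(J,j_1)$ has some $N'\in\mathcal S'$ with
$$e^{-\kappa}N'\le N\le e^\kappa N' .\tag{8}$$

Let $v_I$ denote the coordinates with $I_{jk}\subset I$. For these coordinates, $N(e_{jk})=2^{j_+(s+1/2-1/p)}$. Monotonicity and the triangle inequality give
$$2^{-J}\|v_I\|_\infty\le N(v)\le H\|v_I\|_\infty,\qquad H=2^{J^2+2J}.\tag{9}$$

*Step 2: the estimator.* Clip the pilot as in Lemma A.5 to obtain $u'$. Put $\zeta=\sigma/\sqrt n$ and $r_i=2^{-J}\zeta e^{\kappa i}$. Let $M$ be the first index with $r_M\ge2bH/\kappa$. Then $M=O(J^3)$.

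The sets $\{v:N'(v)\le r_i\}$, for $N'\in\mathcal S'$ and $0\le i\le M$, are closed, convex and solid. Their number is $K=O(2^{j_1}J^{10})$. Apply Thm. 4.2 to this family with pilot $u'$ and $\alpha=1/n$. Let $\hat\theta$ be the soft thresholding of $\bar v$ at level $\zeta$.

*Step 3: smoothness.* With probability at least $1-2/n$, the noise-free event holds and $\|u'-\theta\|_\infty\le2b$. Work on this event. Fix $N'\in\mathcal S'$, with interval $I$, and note that $N'(\hat\theta)\le N'(\bar v)$. There are three cases.

- If $N'(\theta)\le r_0$, then $N'(\bar v)\le r_0$. By Eq. 9, $\|\bar v_I\|_\infty\le\zeta$, so $N'(\hat\theta)=0$.
- If $r_{i-1}<N'(\theta)\le r_i$ for some $1\le i\le M$, then $N'(\bar v)\le r_i\le e^\kappa N'(\theta)$.
- If $N'(\theta)>r_M$, then item 3 of Thm. 4.2 and Eq. 9 give
$$N'(\bar v)\le N'(u')\le N'(\theta)+2bH\le(1+\kappa)N'(\theta).$$

In every case $N'(\hat\theta)\le e^\kappa N'(\theta)$. By Eq. 8, for all $N\in\mathcal S(J,j_1)$,
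$$N(\hat\theta)\le e^{3\kappa}N(\theta)\le(1+1/J)N(\theta).$$

*Step 4: risk.* We have $\log(K/\alpha)=O(J)$ and $\sigma_1^2\le2\sigma^2$. Lemma A.5 and Eq. 5 give
$$\mathbb E\|\bar v-\theta\|^2\le\mathbb E\|u-\theta\|^2+C\,2^{j_1}J^{12}\sigma^2 .$$
Finally, $\|\hat\theta-\bar v\|\le\sqrt n\,\zeta=\sigma$. Minkowski's inequality completes the proof. □

**Proof of Proposition 5.2.** Condition on $u$ and consider one level, of size $d\le2^{J-1}$. Apply to all vectors a signed permutation that puts $u$ in $\mathcal M$. In these coordinates we still have $\omega^{(2)}=\theta+\tau z$ with $z$ standard Gaussian. Define
$$c=2\sqrt{\log\frac{J(J+1)}\alpha},\qquad g_k=c\big(\sqrt k-\sqrt{k-1}\big),$$
$$w=\Pi(\omega^{(2)}-\tau g),\qquad \xi=\Pi(u-w),\qquad \hat\theta=u-\xi .$$
This requires one sort and two isotonic projections. By Lemma A.3, $\hat\theta$ is the projection of $u$ onto a solid convex set, and $S_k(\hat\theta)\le S_k(w)$ for all $k$. Prop. 4.1 gives $|\hat\theta_i|\le|u_i|$.

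*Norms.* By the Gaussian maximal inequality, the probability that $\sum_{i\le k}z_i>c\sqrt k$ for some $k\in[2^l,2^{l+1})$ is at most $e^{-c^2/4}$. There are at most $J$ such ranges in each of the $J+1$ levels. So, with probability at least $1-\alpha$, for all levels and all $k$,
$$\sum_{i\le k}\big(\omega^{(2)}_i-\tau g_i\big)\le\sum_{i\le k}\theta_i\le S_k(\theta).$$
The sequence $S_k(\theta)$ is nondecreasing and concave in $k$. Item 1 of Lemma A.3 gives $S_k(w)\le S_k(\theta)$. Item 4 then gives the comparison of all symmetric norms.

*Risk.* Since $\Pi$ is the projection onto a convex cone and $\xi\in\mathcal M$,
$$\|\xi\|^2=\langle u-w,\xi\rangle,\qquad \langle\omega^{(2)}-\tau g-w,\xi\rangle\le0 .$$
Together these give $\|\xi\|^2\le\langle u-\theta,\xi\rangle+\tau\langle g-z,\xi\rangle$. Hence
$$\|\hat\theta-\theta\|^2-\|u-\theta\|^2=\|\xi\|^2-2\langle u-\theta,\xi\rangle\le2\tau\langle g-z,\xi\rangle-\|\xi\|^2\le\tau^2\|\Pi(g-z)\|^2 .$$
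Now $\|\Pi(g-z)\|\le\|g\|+\|\Pi(-z)\|$. Moreover $\|g\|^2\le c^2\sum_{k\le d}1/k\le c^2J$ and $\mathbb E\|\Pi(-z)\|^2\le J$. The expected excess is thus at most $\tau^2(c+1)^2J$ per level. Summing over the $J+1$ levels proves the claim. □

**Proof of Theorem 5.3.** Use Eq. 2 twice, on all levels, with $\eta=1/J$. The estimator is built in three stages.

1. Run a pilot on the innermost copy, whose noise level is $\varepsilon'=\varepsilon/(1-1/J)$.
2. Correct its first $n=2^J$ coordinates by Thm. 5.1, at noise level $\varepsilon/\sqrt{1-1/J}$.
3. Correct the result by Prop. 5.2, with $\alpha=1/n$.

Set all levels $j\ge J$ to zero.

*Item 1.* The last stage only shrinks coordinates, so it preserves the conclusion of Thm. 5.1. A global Besov norm is a nondecreasing function of the levelwise $\ell_p$ norms, so Prop. 5.2 gives constant $1$ for it. Including the levels $j\ge J$ can only increase the norms of $\theta$. The total failure probability is at most $3/n$.

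*Item 2 and the general assertion.* Let $\Theta$ be star-shaped and contained in a Besov ball with parameters $s,p$. Uniformly over $\Theta$,
$$\sum_{j\ge J}\sum_k\theta_{jk}^2=O\big(2^{-2J(s-(1/p-1/2)_+)}\big)=O(\varepsilon^2).$$
Suppose the pilot is asymptotically minimax for $\Theta$. By Eq. 1, its maximum risk is
$$(1+o(1))R(\varepsilon',\Theta)\le(1+o(1))R(\varepsilon,\Theta).$$
The last stage adds $O(J^4\varepsilon^2)$ to the risk. Combining this with Thm. 5.1,
$$\sup_{\theta\in\Theta}\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le(1+o(1))\sqrt{R(\varepsilon,\Theta)}+O\big(2^{j_1/2}J^6\varepsilon\big).$$
This proves the general assertion.

For item 2, take the pilot of Lemma A.4, which does not depend on $\Theta$. When $j_1=o(\log(1/\varepsilon))$, we have $2^{j_1}J^{12}\varepsilon^2=\varepsilon^{2-o(1)}$. This is $o(R(\varepsilon,\Theta))$ for every Besov ball. □

**Proof of Proposition 5.4.** Consider finitely many sets $\{v:\|Dv\|_p\le r\}$ with $1<p<\infty$ and $r>0$. The origin is interior to each, so Lemma A.1 applies.

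Every normal at $v$ is a nonnegative multiple of $D^\top\phi_p(Dv)$, where $\phi_p(x)=\operatorname{sign}(x)|x|^{p-1}$ acts coordinatewise. Write $x=Dv$. For any $p,p'\in(1,\infty)$,
$$\langle D^\top\phi_p(x),D^\top\phi_{p'}(x)\rangle=\sum_i\big(\phi_p(x_{i-1})-\phi_p(x_i)\big)\big(\phi_{p'}(x_{i-1})-\phi_{p'}(x_i)\big)\ge0,$$
because both functions are increasing. So the family is acute.

The same inequality shows that, when $v$ is a projection of a vector $u'$, the residual $u'-v$ has nonnegative inner product with the gradient of $\|D\cdot\|_p^p$ at $v$. By convexity, $\|Dv\|_p\le\|Du'\|_p$. The path average $\bar v$ satisfies this bound too.

Let $\kappa=1/(6J)$, and take a grid of values $1/p\in(0,1)$ with spacing $\kappa/J$. It has $O(J^2)$ points and approximates every $\|D\cdot\|_p$, $1\le p\le\infty$, within a factor $e^\kappa$. Use the radii $r_i=\sigma n^{-2}e^{\kappa i}$, up to the first one with $r_M\ge4bn/\kappa$. Then $M=O(J^2)$ and $K=O(J^4)$.

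Apply Thm. 4.2 to the clipped pilot $u'$, with $\alpha=1/n$. If $\|D\bar v\|_\infty\le r_0$, let $\hat\theta$ be the constant vector with the same mean as $\bar v$. Otherwise let $\hat\theta=\bar v$. In both cases $\|\hat\theta-\bar v\|\le n^{3/2}r_0\le\sigma$.

With probability at least $1-2/n$, the noise-free event holds and $\|u'-\theta\|_\infty\le2b$. For each grid value of $p$ there are then three cases.

- If $\|D\theta\|_p\le r_0$, then $\|D\bar v\|_\infty\le r_0$, so $D\hat\theta=0$.
- If $r_0<\|D\theta\|_p\le r_M$, then $\|D\hat\theta\|_p\le e^\kappa\|D\theta\|_p$.
- If $\|D\theta\|_p>r_M$, then $\|D\hat\theta\|_p\le\|Du'\|_p\le\|D\theta\|_p+4bn\le(1+\kappa)\|D\theta\|_p$.

Passing from the grid to all $p$ gives the factor $e^{3\kappa}\le1+1/J$. The added term in Eq. 5 is $O(J^6\sigma^2)$. Lemma A.5 and Minkowski's inequality give the risk bound. □
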